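\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\DeclareMathOperator{\dv}{div}

\title{A short proof of the shape of bubbles with density $r^p+a$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gwynne and Cox described the regions of least perimeter and given mass for the density $r^p+a$, on the line for all $p>0$ and in two and three dimensions for $p=2$. We give a short proof of their description, including existence and uniqueness. On the line, the sign of one derivative settles every $p$. For $p=2$, where their evidence in higher dimensions was partly numerical, two integrations by parts show that the optimal region is a ball in every dimension. The log-convex density theorem is not used. We also show that their criterion for a centred ball to be optimal, which is exact in these cases, fails for large $p$ in every dimension above one.
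\end{abstract}

\section{Introduction}

When volume and surface area are both weighted by a density, the best bubble has a preferred position as well as a preferred shape. For a smooth, radial, log-convex density, balls centred at the origin are optimal~\citep{chambers}. For the density $r^p$ the optimal balls have the origin on their boundary. This was shown by \citet{dahlberg} in the plane and by \citet{boyer} in higher dimensions, the latter through symmetrisation and a long study of the generating curve. For the line see \citet{huang}.

\citet{gwynne} link these two behaviours with the density $\rho(r)=r^p+a$, where $p>0$ and $a>0$. Their main result, as announced in their abstract, is contained in Theorem~\ref{thm:main} below. On the line they use three lemmas to merge intervals, and then separate arguments for $p=2$, $p=1$ and $p<1$. For symmetry at general $p>1$ they appeal to the theorem of Chambers, although $\rho$ is log-convex only near the origin. For $p=2$ in two and three dimensions they find the best ball and support its optimality by simulation; the planar statement is their Conjecture~1. We know of no later proof.

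Here the merging of intervals is replaced by one rescaling, and the separate cases by one derivative. For $p=2$ we prove that any region can be replaced by the ball with the same mass \emph{and} the same unweighted volume. This uses the standard theorem of Brenier and McCann on volume-preserving maps. It needs no symmetrisation, no existence or regularity theory for minimisers, and no earlier isoperimetric theorem.

\section{When the bubble is centred}
\label{sec:statement}

We first fix the notation and state the result.

\begin{mydef}
A \emph{region} is a measurable set $E\subset\mathbb{R}^d$, taken up to sets of volume zero. Its mass and perimeter are
\[
M(E)=\int_E\rho\,{\rm d}x,\qquad P(E)=\int_{\partial E}\rho\,{\rm d}\mathcal{H}^{d-1}.
\]
Here $\partial E$ is the reduced boundary, and $P(E)=\infty$ if $E$ is not of locally finite perimeter. A region is \emph{isoperimetric} if no region of equal mass has smaller perimeter.
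\end{mydef}

Let $k_d$ be the area of the unit sphere in $\mathbb{R}^d$, so that $k_1=2$, $k_2=2\pi$ and $k_3=4\pi$.\footnote{Lemma~1 of \citet{gwynne} has $k_1=1$, but their one-dimensional formulae use the value $2$.} Fix a mass $M>0$. The radius $R_0$ of the centred ball with this mass is given by
\[
M=k_dR_0^d\left(\frac{R_0^p}{p+d}+\frac ad\right).
\]
For $p>1$ put
\[
a_{crit}=\left(\frac{d(p+d)M}{k_d\,p(d+1)}\right)^{\frac{p}{p+d}}(p-1)^{-\frac{d}{p+d}}.
\]
The centred ball of radius $(a(p-1))^{1/p}$ has mass $M(a/a_{crit})^{(p+d)/p}$, and therefore
\begin{equation}
a\ge a_{crit}\quad\Longleftrightarrow\quad R_0^p\le a(p-1).
\label{eq:crit}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $\rho(r)=r^p+a$ with $p>0$ and $a>0$, and consider regions of mass $M$.
\begin{enumerate}
\item[(i)] For $d=1$ there is exactly one isoperimetric region up to reflection, and it is an interval containing the origin. If $p\le1$, the origin is an endpoint. If $p>1$, the origin is an interior point, and the interval is symmetric if and only if $a\ge a_{crit}$.
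\item[(ii)] Let $p=2$ and $d\ge1$. If $a\ge a_{crit}$, the centred ball is the unique isoperimetric region. If $a<a_{crit}$, the isoperimetric regions are precisely the balls of radius $\sqrt{a_{crit}}$ with centre at distance $\sqrt{a_{crit}-a}$ from the origin. Their perimeter is $2k_d\,a_{crit}^{(d+1)/2}$.
\end{enumerate}
\end{theorem}

Thus for $p=2$ the bubble always contains the origin. As $a$ grows it slides inwards at constant radius until it is centred, and after that it shrinks, since $R_0$ decreases with $a$. We prove (i) in Section~\ref{sec:1D} and (ii) in Section~\ref{sec:p2}.

\section{Isoperimetric regions on the line (1D)}
\label{sec:1D}

\begin{lem}
\label{lem:interval}
A region of mass $M$ that is not of the form $[-x,y]$, with $x,y\ge0$, has strictly greater perimeter than some interval of this form with the same mass.
\end{lem}

\begin{proof}
We may assume that the region $E$ has finite perimeter. Since $\rho\ge a$, it is then a finite union of bounded intervals. Let $\alpha<\beta$ be its outermost endpoints. The interval $I=[-|\alpha|,|\beta|]$ contains $E$, and $P(I)=\rho(|\alpha|)+\rho(|\beta|)\le P(E)$. As $E\ne I$, we have $M(I)>M$. So $tI$ has mass $M$ for some $0<t<1$, and $P(tI)<P(I)$.
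\end{proof}

After a reflection we may take $x\le y$. The mass constraint then makes $y$ a continuous function of $x\in[0,R_0]$, and it remains to minimise $P=\rho(x)+\rho(y)$ on this range. For $0<x<R_0$,
\begin{equation}
\frac{{\rm d}y}{{\rm d}x}=-\frac{\rho(x)}{\rho(y)}\in(-1,0),
\qquad
\frac{{\rm d}P}{{\rm d}x}=\frac{\rho'(x)\rho'(y)}{\rho(y)}\left(\frac{\rho(y)}{\rho'(y)}-\frac{\rho(x)}{\rho'(x)}\right).
\label{eq:slide}
\end{equation}
The function $p\rho(t)/\rho'(t)=t+at^{1-p}$ has derivative $1-a(p-1)t^{-p}$. Hence ${\rm d}P/{\rm d}x$ has the same sign as
\begin{equation}
G(x)=1-a(p-1)\,\frac{1}{y-x}\int_x^y t^{-p}\,{\rm d}t.
\label{eq:G}
\end{equation}

\subsection{The case $p\le1$}

Here $G\ge1$, so the only minimum is at $x=0$. The other endpoint solves $y^{p+1}=(p+1)(M-ay)$, and $P=y^p+2a$. For $p=1$ this gives $P=a+\sqrt{a^2+2M}$.

\subsection{The case $p>1$}

Write $c=(x+y)/2$ and $h=(y-x)/2$. The mean of $t^{-p}$ in eq.~(\ref{eq:G}) equals
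\[
\frac12\int_0^1\left[(c+sh)^{-p}+(c-sh)^{-p}\right]{\rm d}s,
\]
which is strictly decreasing in $c$ and, by convexity, increasing in $h$. By eq.~(\ref{eq:slide}), $c$ rises and $h$ falls as $x$ increases. So $G$ increases strictly, from $-\infty$ as $x\to0$ to $1-a(p-1)R_0^{-p}$ as $x\to R_0$.

If $a\ge a_{crit}$, this last value is at most zero by (\ref{eq:crit}). Then $P$ is strictly decreasing, and its only minimum is the symmetric interval $x=y=R_0$. If $a<a_{crit}$, then $G$ changes sign exactly once, from negative to positive. The only minimum of $P$ is at that point, where $0<x<y$. This proves Theorem~\ref{thm:main}(i). \qed

\medskip

The formulae of \citet{gwynne} for $p=2$ can now be read off, because $G=1-a/(xy)$. Below $a_{crit}=\frac14(3M)^{2/3}$ we have $xy=a$, so $3M=(x+y)^3$ and $P=(x+y)^2=(3M)^{2/3}$. Above it, putting $R_0=\sqrt z-a/\sqrt z$ in the mass constraint gives $4z^{3/2}=3M+\sqrt{9M^2+16a^3}$ and $P=2z+2a^2/z-2a$.

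\section{Isoperimetric regions in 2D, 3D and beyond}

\subsection{The case $p=2$}
\label{sec:p2}

Let $\rho=|x|^2+a$ and let $E$ be a region of mass $M$. Its unweighted volume and its second moment are then finite. Let $B$ be the open centred ball with the same \emph{unweighted} volume as $E$, and let $R$ be its radius.

We use the theorem of \citet{brenier} and \citet{mccann} in the following form (see also Chapters~2 and~4 of \citealp{villani}).

\begin{quote}
There are convex functions on $\mathbb{R}^d$ and on $B$ whose gradients, $T$ and $S$, give volume-preserving maps $T:E\to B$ and $S:B\to E$ that are inverse to each other almost everywhere. One may take $|T|\le R$ almost everywhere on $\mathbb{R}^d$. The absolutely continuous parts of $DT$ and $DS$ have determinant $1$ almost everywhere on $E$ and $B$, respectively.
\end{quote}

The Hessian of a convex function is a positive semi-definite matrix of measures. The inequality of arithmetic and geometric means, applied to the eigenvalues of its absolutely continuous part, therefore gives
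\begin{equation}
\dv T\ge d\,\mathbf{1}_E\ \text{ on }\mathbb{R}^d,\qquad \dv S\ge d\ \text{ on }B,
\label{eq:div}
\end{equation}
as measures.

\begin{lem}
\label{lem:key}
With this notation,
\[
R\,P(E)\ge dM+2\int_B|y|^2\,{\rm d}y,
\]
and equality holds if and only if $E$ is a ball, with any centre.
\end{lem}

The first step of the proof is Gromov's argument for the classical isoperimetric inequality~\citep{milman}, in the version with Brenier's map due to McCann (see \citealp{figalli}), with the density inserted. This leaves an extra term, which we estimate by integrating by parts once more, now with the inverse map. That step is an analogue for the ball of the argument used by \citet{cordero} for Talagrand's Gaussian inequality.

\begin{proof}
Assume $P(E)<\infty$, and let $n$ be the outward normal. Since $|T|\le R$ and $\nabla\rho=2x$, the divergence theorem and (\ref{eq:div}) give
\begin{equation}
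R\,P(E)\ge\int_{\partial E}\rho\,T\cdot n
=\int_E\left(\rho\dv T+2x\cdot T\right)
\ge dM+2\int_E x\cdot T.
\label{eq:first}
\end{equation}
Now substitute $x=S(y)$. The function $\frac12(R^2-|y|^2)$ has gradient $-y$ and vanishes on $\partial B$, so
\begin{equation}
\int_E x\cdot T-\int_B|y|^2
=\int_B\left(S(y)-y\right)\cdot y
=\int_B\frac{R^2-|y|^2}{2}\,(\dv S-d)\ge0.
\label{eq:second}
\end{equation}
Together these give the inequality. Appendix~\ref{sec:app} supplies the routine approximations needed when $E$ is unbounded or the maps are not smooth.

Equality forces $\dv S=d$ as a measure on $B$. Then $DS$ has no singular part, and it has trace $d$ and determinant $1$, so it is the identity. Hence $S$ is a translation and $E$ is a ball. Conversely, a ball of radius $R$ with centre at distance $r_0$ from the origin has
\begin{equation}
M=k_dR^d\left(\frac{R^2}{d+2}+\frac{r_0^2+a}{d}\right),\qquad
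P=k_dR^{d-1}\left(R^2+r_0^2+a\right),
\label{eq:ball}
\end{equation}
so that $RP-dM=2k_dR^{d+2}/(d+2)=2\int_B|y|^2$.
\end{proof}

It remains to choose the radius. The sets $E\setminus B$ and $B\setminus E$ have equal volume and the density is larger on the first, so $M(B)\le M$, that is, $R\le R_0$. Conversely, by eq.~(\ref{eq:ball}), each $R\in(0,R_0]$ is the radius of a ball of mass $M$, with $r_0$ uniquely determined. By Lemma~\ref{lem:key}, the isoperimetric regions are therefore exactly the balls of mass $M$ whose radius minimises
\[
f(R)=\frac{dM}{R}+\frac{2k_d}{d+2}R^{d+1}
\]
over $(0,R_0]$. On $(0,\infty)$ this function decreases strictly up to the radius $R_*$ given by
\[
R_*^{d+2}=\frac{d(d+2)M}{2k_d(d+1)},\qquad\text{that is,}\quad R_*=\sqrt{a_{crit}},
\]
and increases strictly after it. By eq.~(\ref{eq:ball}), a ball of radius $R_*$ has mass
\[
M+\frac{k_dR_*^d}{d}\left(r_0^2+a-a_{crit}\right).
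\]
If $a\ge a_{crit}$, taking $r_0=0$ shows that $R_0\le R_*$, so the minimum is at $R_0$ and the ball is centred. If $a<a_{crit}$, then $R_*<R_0$, so the minimum is at $R_*$, with $r_0^2=a_{crit}-a$ and $P=2k_dR_*^{d+1}$. This proves Theorem~\ref{thm:main}(ii). \qed

\medskip

For $a\le a_{crit}$ the least perimeter is thus $4\pi\,(2M/(3\pi))^{3/4}$ in 2D and $8\pi\,(15M/(32\pi))^{4/5}$ in 3D, as \citet{gwynne} predicted.

\subsection{The case of large $p$}
\label{sec:largep}

Lemma~1 of \citet{gwynne} asserts that the centred ball is isoperimetric whenever $p>1$ and $a>a_{crit}$, in any dimension. Theorem~\ref{thm:main} proves this for $d=1$ and for $p=2$. In general, condition~(\ref{eq:crit}) gives log-convexity on the ball itself, whereas the theorem of Chambers requires it everywhere. The next lemma, which is not needed for Theorem~\ref{thm:main}, shows that the general assertion is false.

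\begin{lem}
\label{lem:counter}
Let $d\ge2$. For every sufficiently large $p$ there are a mass $M$ and an offset $a>a_{crit}$ for which the centred ball is not isoperimetric.
\end{lem}

\begin{proof}
Take $a=1/(p-1)$ and let $M$ be the mass of the unit ball, so that $a=a_{crit}$. It is enough to find a smooth bounded region of mass $M$ with strictly smaller perimeter than this ball. By continuity, the strict inequality survives when $a$ is increased slightly and both regions are dilated to keep the mass $M$.

Put $\varepsilon=1/p$. Multiplying the density by a constant does not affect the comparison, so we compute with $(1-\varepsilon)r^p+\varepsilon$. For a smooth positive function $v$ on the unit sphere let $E_v=\{r\theta:0\le r<v(\theta)^\varepsilon\}$, and write $\langle\cdot\rangle$ for the mean over the sphere. As $\varepsilon\to0$,
\begin{align*}
\frac{pM(E_v)}{k_d}
&=\left\langle\frac{1-\varepsilon}{1+d\varepsilon}\,v^{1+d\varepsilon}+\frac{v^{d\varepsilon}}{d}\right\rangle\\
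&=\langle v\rangle+\frac1d+\varepsilon\left\langle(dv+1)\log v-(d+1)v\right\rangle+O(\varepsilon^2),\\[1ex]
\frac{P(E_v)}{k_d}
&=\left\langle\left((1-\varepsilon)v+\varepsilon\right)v^{(d-1)\varepsilon}\sqrt{1+\varepsilon^2|\nabla\log v|^2}\right\rangle\\
&=\langle v\rangle+\varepsilon\left\langle1-v+(d-1)v\log v\right\rangle+O(\varepsilon^2).
\end{align*}
Subtracting gives
\begin{equation}
\frac{P(E_v)-pM(E_v)}{k_d}=-\frac1d+\varepsilon\left\langle1+dv-(v+1)\log v\right\rangle+O(\varepsilon^2).
\label{eq:expand}
\end{equation}

Fix $v$ with $\langle v\rangle=1$ and $\delta=\langle(v+1)\log v\rangle>0$. Such a $v$ exists: the function equal to $4$ on one seventh of the sphere and to $\frac12$ elsewhere has mean $1$ and $\delta=\frac17\log2$, and we may smooth it slightly while keeping its mean.

Choose $t=t(p)$ so that $E_{tv}$ has the same mass as the unit ball $E_1$. The expansions hold for $tv$ uniformly in $t\in[\frac12,2]$, and the first of them shows that $t\to1$. By eq.~(\ref{eq:expand}),
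\[
P(E_{tv})-P(E_1)=-k_d\,\delta\,\varepsilon+o(\varepsilon),
\]
which is negative for large $p$.
\end{proof}

\section{Conclusions}

Both parts of the theorem come down to minimising a function of one variable. On the line the variable is the nearer endpoint, and eq.~(\ref{eq:G}) treats all exponents together. For $p=2$ it is the radius of the ball of equal volume, and Lemma~\ref{lem:key} treats all dimensions together. Existence, connectedness and uniqueness follow from the same comparisons.

In these cases $a_{crit}$ is the exact threshold for a centred bubble. By Lemma~\ref{lem:counter} it is not the threshold when $d\ge2$ and $p$ is large. We have not determined for which other exponents it remains correct when $d\ge2$.

\appendix
\section{The two integrations by parts: details for Lemma~\ref{lem:key}}
\label{sec:app}

Only the outer inequality of (\ref{eq:first}) is used. Let $\eta_j$ be standard mollifiers and $T_j=T*\eta_j$. Then $T_j$ is smooth, $|T_j|\le R$, and $\dv T_j\ge d\,(\mathbf{1}_E*\eta_j)$ by (\ref{eq:div}). Let $\chi_j$ be smooth and compactly supported, with $0\le\chi_j\le1$, $|\nabla\chi_j|\le1/j$, and $\chi_j=1$ for $|x|\le j$. The divergence theorem for sets of finite perimeter, applied to $\chi_j\rho\,T_j$, gives
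\[
R\,P(E)\ge\int_E\chi_j\left[d\,\rho\,(\mathbf{1}_E*\eta_j)+2x\cdot T_j\right]{\rm d}x-\frac{RM}{j}.
\]
The integrand tends to $d\,\rho+2x\cdot T$ almost everywhere on $E$. It is dominated by $d\,\rho+2R|x|$, which is integrable on $E$. Letting $j\to\infty$ gives the inequality.

For (\ref{eq:second}), let $\mu$ be the non-negative measure $\dv(S(y)-y)$ on $B$. For $s<R$ the function $\frac12(s^2-|y|^2)_+$ is Lipschitz with compact support in $B$, so
\[
\int_{|y|<s}\left(S(y)-y\right)\cdot y\,{\rm d}y=\int_B\tfrac12\left(s^2-|y|^2\right)_+{\rm d}\mu.
\]
Let $s$ increase to $R$. On the left we use dominated convergence, since $\int_B|S|=\int_E|x|<\infty$, and on the right monotone convergence. This gives (\ref{eq:second}).

\end{document}
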